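\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Rank-Based Zeroth-order Optimization of Stochastic Smooth Functions:\\ Optimal Query Complexity with a Dimension-Free Number of Cardinal Queries}
\author{Claude}
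\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods driven by rankings are a natural model of learning from preferences. Ye (2025) stated that such a method minimizes an $L$-smooth, $\mu$-strongly convex stochastic function of $d$ variables with $\cO(dLG^2/(\mu^2\varepsilon))$ queries, where $G^2$ bounds the second moment of the stochastic gradient. Its step size, however, contains the norm of the stochastic gradient, which no ranking reveals. The method reads one such norm per ranking, so the number of readings grows with $d$.

We determine how many rankings and how many norms are needed. Let $n\asymp G^2/(\mu\varepsilon)$, and let each ranking order $N$ points. The optimal number of rankings is $\Theta(n\lceil d/N\rceil)$, which removes a factor $L/\mu$. For every $N\ge3$, the optimal number of norms is $\Theta(n\lceil \min\{n,d\}/N\rceil)$, which is bounded independently of the dimension. For pairwise comparisons it is $\Theta(nd)$. When $N\ge6$, one algorithm attains both optima up to powers of $\log n$. The upper bounds extend to bounded variance and to nonconvex objectives.
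\end{abstract}

\section{Introduction}

A person who judges the outputs of a model can usually order a few candidates, but finds it much harder to say by how much one beats another. This motivates ZO methods that minimize $f(x)=\EE_\xi f(x;\xi)$ when each random sample $\xi$ only ranks $N$ submitted points \citep{tang}. For deterministic objectives, comparisons alone now give accelerated rates \citep{lgk,rm,lob}.

Stochastic objectives are different. Multiplying each $f(\cdot;\xi)$ by its own positive constant preserves all rankings but can move the minimizer of $f$. Exact comparisons therefore identify neither the minimizer \citep{saha} nor the gradient direction \citep[Proposition 2.4]{csx}. One can avoid this obstacle by restricting the noise, for instance to be spherically symmetric \citep{lgk}, or by assuming that the probability of a comparison error encodes the gap in value \citep{csx}.

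The closest work to ours is that of Ye \citep{ye}, which makes neither restriction. It states the query complexity $\cO(dLG^2/(\mu^2\varepsilon))$ for strongly convex objectives and $\cO(dLG^2/\varepsilon^2)$ for nonconvex ones. These bounds do not contradict the obstacle, because both use a step size proportional to $\norm{\nabla f(x_t;\xi_t)}$. Each ranking thus comes with one \emph{cardinal} measurement. That paper also asks which information is necessary for efficient ZO optimization, and how rankings compare with pairwise feedback.

We address these questions by counting separately the number $T$ of rankings and the number $M\le T$ of rankings that come with a gradient norm. Put
\begin{equation}\label{eq:star}
n=2+\frac{G^2}{\mu\varepsilon},\qquad T^*=n\Big\lceil \frac dN\Big\rceil,\qquad M^*=n\Big\lceil \frac{\min\{n,d\}}N\Big\rceil .
\end{equation}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
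\begin{tabular}{llll}
\hline
 & Ranking length & Rankings $T$ & Norms $M$\\ \hline
Stated in \citep{ye} (leading term) & $N\asymp\log T$ & $(L/\mu)\,nd/N$ & $(L/\mu)\,nd/N$\\ \hline
Rule (a) & $N\ge2$ & $T^*$ & $T^*$\\
Rule (b) & $N\ge3$ & $n^2d^2M^*$ & $M^*$\\
Rule (c) & $N\ge6$ & $T^*\log^3n$ & $M^*+n\log^2n$\\
Rule (d) & $N\ge\max\{6,\log n\}$ & $T^*$ & $nM^*$\\ \hline
Lower bound & $N\ge3$ & $T^*$ & $M^*$\\
Lower bound & $N=2$ & $T^*$ & $T^*$\\ \hline
\end{tabular}
\caption{Costs, up to absolute constants, of accuracy $\varepsilon$ with probability $0.8$. The number of queried points is at most $NT$.}
\label{tab}
\end{table}

Our contributions are listed in Table~\ref{tab} and described below.
\begin{itemize}
\item \emph{A dimension-free number of norms suffices.} With the ranking length used in \citep{ye}, rule (d) has the optimal query complexity $\cO(dG^2/(\mu\varepsilon))$ and reads $\cO(n^2\lceil n/N\rceil)$ norms, however large $d$ is. Rule (b) reads only $\cO(M^*)$ norms. Rule (c) is optimal in both resources at once, up to powers of $\log n$.
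\item \emph{The orders $T^*$ and $M^*$ cannot be improved.} The lower bound on $M$ holds for any number of additional rankings.
\item \emph{Triples are more powerful than pairs.} With $N=2$, purely ordinal calls do not reduce the order of $M$, which is $nd$. With $N=3$ the order is $n\min\{n,d\}$.
\item The upper bounds extend to bounded variance and to nonconvex objectives. In the nonconvex case we keep the query complexity of \citep{ye} and make $M$ dimension-free.
\end{itemize}

The factor $L/\mu$ is removed by standard weighted averaging \citep{lsb,stich}. The main work concerns $M$. We read norms only to measure a low-dimensional random sketch of the gradient. From these readings we fit a surrogate for the norm that can be computed from comparisons. The surrogate need not predict the norm. It only has to give the correct weighted mean inside the sketch, and this forces nearly the correct weighted mean in $\RR^d$.

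Combining many ordinal queries with few cardinal ones has been studied in regression \citep{xu18}, bandit optimization \citep{xu19} and voting \citep{abfv}, in models different from ours. We also borrow several tools. The sign estimator of a direction is standard \citep{pv,saha}. Second moments of a population of directions are recovered from two comparisons per sample in \citep{ge}. Our fitting step is a variant of the least-mean-squares recursion \citep{wh}, in the spirit of calibration weighting in surveys \citep{ds}. Rule (c) uses randomized multilevel Monte Carlo \citep{bg,asi}, and the lower bounds use Assouad's method as in \citep{duchi}.

\section{Notation and Preliminaries}

We write $\norm\cdot$ for the Euclidean and spectral norms, $\Phi$ for the standard normal distribution function, and $\norm{\chi}_{L^2}=(\EE_\xi\chi^2)^{1/2}$. Constants hidden in $\cO$, $\Omega$ and $\Theta$ are absolute. The problem is
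\[
f^*=\inf_{x\in\cX} f(x),\qquad f(x)=\EE_\xi f(x;\xi),
\]
where $\cX\subseteq\RR^d$ is closed and convex. Let $H(x)=\EE_\xi\norm{\nabla f(x;\xi)}^2$.

An \emph{ordinal call} submits at most $N$ points of $\RR^d$. The oracle draws a fresh sample $\xi$ and returns the order of the points under $f(\cdot;\xi)$, with ties broken by index. A \emph{cardinal call} also returns $\norm{\nabla f(x;\xi)}$ at the first submitted point $x$. The type of a call is chosen before the call is made, and samples are never reused. An algorithm has \emph{budget} $(T,M)$ if it makes at most $T$ calls, of which at most $M$ are cardinal.

\begin{assumption}\label{ass:L}
For all $x,y\in\RR^d$ and all $\xi$,
\[
|f(y;\xi)-f(x;\xi)-\ip{\nabla f(x;\xi),y-x}|\le \tfrac L2\norm{y-x}^2 .
\]
Moreover, $\EE_\xi\nabla f(x;\xi)=\nabla f(x)$.
\end{assumption}

\begin{assumption}\label{ass:lb}
For each $\delta>0$, a number $G_\delta>0$ is known such that $\Pr(\norm{\nabla f(x;\xi)}<G_\delta)\le\delta$ for all $x\in\cX$.
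\end{assumption}

Assumption~\ref{ass:lb} is weaker than the uniform lower bound on the gradient norm assumed in \citep{ye}. It determines only how close together the queried points lie, and does not enter any budget.

Both assumptions hold throughout. We treat three settings, each with its own value of $n$, and define $T^*$ and $M^*$ from that value as in \eqref{eq:star}. The problem constants are known, and $\Delta$ bounds $f-f^*$ at the starting point.
\begin{itemize}
\item[(S1)] $f$ is $\mu$-strongly convex and $H\le G^2$ on $\cX$. Here $n=2+G^2/(\mu\varepsilon)$.
\item[(S2)] $\cX=\RR^d$, $f$ is $\mu$-strongly convex, and $H\le G^2+\norm{\nabla f}^2$, that is, the variance is at most $G^2$. Here $n=2+G^2/(\mu\varepsilon)+(L/\mu)\log(e+\Delta/\varepsilon)$.
\item[(S3)] $\cX=\RR^d$, $f$ may be nonconvex, and $H\le G^2+\norm{\nabla f}^2$. Here $n=2+G^2/\varepsilon$.
\end{itemize}

\begin{remark}
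Theorem 1 of \citep{ye} concerns (S1) with $\cX=\RR^d$. A strongly convex function has unbounded gradient on $\RR^d$, so one must restrict the domain or bound the variance instead. Settings (S1) and (S2) cover both repairs, and (S3) contains the setting of Theorem 2 of \citep{ye}. We use no lemma from that paper. In particular, its event $\mathcal E_{t,5}$ requires a quarter of $N$ standard Gaussians to exceed $2$, which has exponentially small probability.
\end{remark}

\section{Algorithm Description}

Fix a point $x\in\cX$ and write $\nabla f(x;\xi)=rz$, where $r>0$ and $\norm z=1$. A \emph{probe} in direction $w$ is the bit $s(w)=\sign\ip{z,w}$. By ranking $x$ together with nearby points $x+\alpha w$, one call provides $N-1$ probes of the same sample. We describe the algorithms with exact probes, and Lemma~\ref{lem:event} chooses $\alpha$. Put
\[
\ell=\max\{1,\lfloor (N-1)/5\rfloor\}\ge N/10,\qquad \rho_p=1+\frac{\pi p}{2\ell}=\cO(\lceil p/N\rceil).
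\]

\paragraph{Directions.} For a matrix $A\in\RR^{p\times d}$ and independent $u_i\sim\cN(0,I_p)$, let
\[
D_A=\sqrt{\frac\pi2}\cdot\frac1\ell\sum_{i=1}^{\ell}s(A^\top u_i)\,u_i .
\]
The matrix $A$ will be either $I=I_d$ or a \emph{sketch} $\Gamma\in\RR^{k\times d}$ with independent $\cN(0,1)$ entries, where $k$ is a power of two.

\paragraph{Surrogate weights.} Let $N\ge6$ and $\beta\in\RR^k\setminus\{0\}$. Draw $\tau$ uniformly from the $\log_2(2k)$ scales $\norm\beta,\norm\beta/2,\dots,\norm\beta/k$. Draw independent $u_1,u_2,u_3\sim\cN(0,I_k)$, and put $u_4=-(u_1+u_2+u_3)$. Define
\[
W_0=\begin{cases}20\log_2(2k)\,\tau\,\sigma&\text{if } s(\Gamma^\top(\beta+\tau u_i))=\sigma\text{ for all } i=1,\dots,4,\\ 0&\text{if these four probes disagree.}\end{cases}
\]
Let $W$ be the average of $\ell$ copies of $W_0$ on the same sample, each with its own $\tau$ and $u_i$. For $\beta=0$, put $W=0$.

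The product $WD_A$, with independent Gaussians in its two factors, needs at most $5\ell\le N-1$ probes. It therefore costs one ordinal call. Let $F_A(\beta)$ be the average of $WD_A$ over $\Lambda_k=\lceil\log_2(2k)/\ell\rceil$ independent calls.

Algorithm~\ref{alg:cal} fits $\beta$ inside the sketch and then applies the fitted weights in $\RR^d$. Only the fitting stage reads norms. The absolute constant $C_1$ comes from Lemma~\ref{lem:W}.

\begin{algorithm}[ht]
\caption{Calibrated gradient estimator $\Cal(k,B)$ at the point $x$}
\label{alg:cal}
\begin{algorithmic}[1]
\STATE Draw a fresh sketch $\Gamma\in\RR^{k\times d}$. Set $\gamma=1/(4C_1\rho_k)$, $m=\lceil k/\gamma\rceil$ and $\beta_1=0$.
\FOR{$i=1,\dots,m$}
\STATE Obtain $rD_\Gamma$ from one cardinal call, and $F_\Gamma(\beta_i)$ from $\Lambda_k$ ordinal calls.
\STATE Set $\Xi_i=rD_\Gamma-F_\Gamma(\beta_i)$ and $\beta_{i+1}=\beta_i+\gamma\,\Xi_i$.
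\ENDFOR
\STATE Draw $i_1,\dots,i_B$ independently and uniformly from $\{1,\dots,m\}$.
\STATE {\bf Output:} $\frac1B\sum_{j=1}^BF_I(\beta_{i_j})$, computed from fresh ordinal calls.
\end{algorithmic}
\end{algorithm}

\paragraph{The iteration.} The outer method is projected stochastic gradient descent,
\begin{equation}\label{eq:sgd}
x_{t+1}=\mathrm{Proj}_{\cX}(x_t-\eta_tv_t),
\end{equation}
with deterministic step sizes. Let $K$ be the least power of two with $K\ge100C_2n$, where $C_2\ge3$ is the absolute constant of Lemma~\ref{lem:cal}. The vector $v=v_t$ is computed at $x=x_t$, with fresh randomness, by one of four rules.
\begin{itemize}
\item[(a)] Make one cardinal call and set $v=rD_I$.
\item[(b)] Average $\frac\pi2s(u)s(u')\,u{u'}^\top$, with independent $u,u'\sim\cN(0,I_d)$, over $4d^2K^2$ ordinal calls. Let $\widehat\Sigma$ be the symmetric part of the average, and let $P$ project onto its top $K$ eigenvectors. Make one cardinal call and set $v=rPD_I$.
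\item[(c)] Let $J=\log_2K$. For $0\le j\le J$, put $c_j=1+J2^{-(J-j)/2}$ and $p_j=2^{-j}/c_j$, and draw independent $b_j\sim\mathrm{Bernoulli}(p_j)$. Set
\[
v=\sum_{j=0}^J\frac{b_j}{p_j}\big(\hat a_j-\hat a'_{j-1}\big).
\]
Here $\hat a_j$ and $\hat a_j'$ are outputs of $\Cal(2^j,\lceil2^j\rho_d\rceil)$, all runs are independent, and $\hat a'_{-1}=0$. Only the terms with $b_j=1$ are computed.
\item[(d)] Set $v=\Cal(K,\lceil\rho_d\rceil)$.
\end{itemize}
If $K\ge d$, rules (b)--(d) are replaced by rule (a). Rule (d) is also replaced by rule (a) if $K\rho_K>\rho_d$.

\section{Convergence Analysis and Query Complexities}

We first show that rankings reproduce exact probes with high probability. All later expectations refer to the run with exact probes, so we never condition on this event.

\subsection{Events}

Every probe above has a direction $w=A^\top(\beta+\tau u)$ with $A\in\{I,\Gamma\}$ and $\tau>0$. Here $u$ is a standard Gaussian vector independent of $A$, $\beta$, $\tau$ and the sample. For the probe involving $u_4$, the factor $\sqrt3$ is absorbed into $\tau$.

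\begin{lemma}\label{lem:event}
Given $T$, let $\delta=1/(100T(T+N+1))$. Implement each probe by comparing $x+\alpha w$ with $x$, where $\alpha=\delta^2\tau G_\delta/(L\norm w^2)$. With probability at least $0.99$, this run and the run with exact probes coincide during the first $T$ calls.
\end{lemma}
\begin{proof}
Give both runs the same randomness. By Assumption~\ref{ass:L},
\[
|f(x+\alpha w;\xi)-f(x;\xi)-\alpha r\ip{z,w}|\le\tfrac12\alpha\delta^2\tau G_\delta .
\]
The comparison therefore equals the probe if $r\ge G_\delta$ and $|\ip{z,w}|\ge\delta^2\tau$. It suffices to bound the probability that one of these conditions fails in the exact run.

The first condition fails in some call with probability at most $T\delta$. Next, at most $T$ sketches are used. For the $j$-th one, let $q_j=\Pr_\xi(\norm{\Gamma z}<\delta)$, evaluated at the point where it is drawn, and let $q_j=0$ if it is never drawn. For fixed $z$ the first coordinate of $\Gamma z$ is standard normal, so $\EE q_j\le\delta$. A given call thus uses the $j$-th sketch and has $\norm{\Gamma z}<\delta$ with probability at most $\delta$. These events have total probability at most $T^2\delta$.

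Finally, given $A$, $\beta$, $\tau$ and $z$ with $\norm{Az}\ge\delta$, the variable $\ip{z,w}$ is Gaussian with standard deviation at least $\tau\delta$. It lies in $(-\delta^2\tau,\delta^2\tau)$ with probability at most $\delta$. The total is at most $(T+T^2+NT)\delta=0.01$.
\end{proof}

\subsection{Moments of Directions and Weights}

\begin{lemma}\label{lem:D}
Condition on $A$ and on the sample, with $Az\neq0$. Then $\EE D_A=Az/\norm{Az}$. For every orthogonal projection $P$ of rank $p$, we have $\EE\norm{PD_A}^2\le\rho_p$.
\end{lemma}
\begin{proof}
For a unit vector $e$ and a standard Gaussian $u$, we have $\EE[\sign\ip{e,u}\,u]=\sqrt{2/\pi}\,e$. The vector $PD_A$ is an average of $\ell$ independent terms. Their common mean has norm at most $1$, and each has second moment $\pi p/2$.
\end{proof}

For almost every $\Gamma$, the unit vector $\varphi=\Gamma z/\norm{\Gamma z}$ is defined for almost every $\xi$. Fix such a $\Gamma$ and put
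\[
y=\ip{\varphi,\beta},\qquad Y(\beta)=\EE_\xi y^2,\qquad \psi_\beta(\xi)=\EE[W\mid\xi].
\]
The next lemma shows that the surrogate weight behaves like the linear function $y$. It is important that its second moment is controlled by $y^2$, which may be far smaller than $\norm\beta^2$.

\begin{lemma}\label{lem:W}
We have $y\psi_\beta\ge y^2-\norm\beta^2/k$ and $|\psi_\beta|\le67|y|$. Moreover, for an absolute constant $C_1\ge1$,
\begin{align*}
\EE F_\Gamma(\beta)&=\EE_\xi[\psi_\beta\varphi],&\EE\norm{F_\Gamma(\beta)}^2&\le C_1\rho_kY(\beta),\\
\EE F_I(\beta)&=\EE_\xi[\psi_\beta z],&\EE\norm{F_I(\beta)}^2&\le C_1\rho_dY(\beta).
\end{align*}
\end{lemma}
\begin{proof}
The case $\beta=0$ is trivial. Otherwise, condition on the sample. The four probes are the signs of $y+\tau g_i$, where $g_i=\ip{\varphi,u_i}$. These four numbers sum to $4y$, so the probes can agree only on $\sign y$. By symmetry, they do so with probability $\omega(|y|/\tau)$, where
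\[
\omega(c)=\Pr(g_1,g_2,g_3>-c,\ \ g_1+g_2+g_3<c).
\]
This region is a simplex of volume $(4c)^3/6$, and the Gaussian density is at most $(2\pi)^{-3/2}$. Hence $\omega(c)\le\min\{1,c^3\}$. For $c\ge1$, we also have $\omega(c)\ge(\Phi(1/3)-\Phi(-1))^3>0.1$.

Summing geometric series separately over $\tau\le|y|$ and $\tau>|y|$ gives
\begin{align*}
|\psi_\beta|&=20\sum_\tau\tau\,\omega(|y|/\tau)\le20\big(2+\tfrac43\big)|y|\le67|y|,\\
\EE[W_0^2\mid\xi]&=400\log_2(2k)\sum_\tau\tau^2\omega(|y|/\tau)\le400\log_2(2k)\big(\tfrac43+2\big)y^2 .
\end{align*}
Always $y\psi_\beta\ge0$ and $|y|\le\norm\beta$. If $|y|\ge\norm\beta/k$, some scale lies in $(|y|/2,|y|]$, and its term alone gives $|\psi_\beta|\ge|y|$. Otherwise $y^2\le\norm\beta^2/k$. This proves the first claim.

Next, $\EE[W^2\mid\xi]\le\psi_\beta^2+\EE[W_0^2\mid\xi]/\ell=\cO(\Lambda_ky^2)$. Given the sample, $W$ and $D_A$ are independent. Lemma~\ref{lem:D} therefore gives the two means. If $A$ has $p$ rows, it also gives
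\[
\EE\norm{F_A(\beta)}^2\le\EE_\xi\psi_\beta^2+\rho_p\,\EE W^2/\Lambda_k=\cO(\rho_pY(\beta)).\qedhere
\]
\end{proof}

\section{Descent Direction}

We now show that each rule estimates the gradient with small bias. Fix $x$, and write $a=\nabla f(x)=\EE_\xi[rz]$ and $H=H(x)=\EE_\xi r^2$. Note that $\norm a^2\le H$.

The first lemma says that a weighted mean which is small in the sketch is also small in $\RR^d$. It holds for all weights at once, so the weights may depend on the sketch.

\begin{lemma}\label{lem:sketch}
There is a function $Z$ of $\Gamma$ with $\EE Z^2=\cO(1/k)$ such that, for every square-integrable function $\chi$ of the sample,
\[
\norm{\EE_\xi[\chi z]}\le\norm{\EE_\xi[\chi\varphi]}+Z\norm\chi_{L^2}.
\]
\end{lemma}
\begin{proof}
The set $\cK=\{\EE_\xi[\chi z]:\norm\chi_{L^2}\le1\}$ lies in the unit ball and does not depend on $\Gamma$. For $u\sim\cN(0,I_d)$, the Cauchy--Schwarz and Jensen inequalities give
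\[
\EE_u\sup_{w\in\cK}|\ip{u,w}|\le\EE_u\big(\EE_\xi\ip{u,z}^2\big)^{1/2}\le1 .
\]
Let $Z_1=\sup_{w\in\cK}|\norm{\Gamma w}-\sqrt k\norm w|$. Lemma~\ref{lem:dev} gives $\EE Z_1=\cO(1)$. As a function of $\Gamma$, $Z_1$ is $1$-Lipschitz in the Frobenius norm, so Lemma~\ref{lem:poin} gives $\EE Z_1^2=\cO(1)$.

Let $Z_2=(\EE_\xi(\norm{\Gamma z}-\sqrt k)^2)^{1/2}$. Then $\EE Z_2^2\le\EE(\norm{\Gamma z}^2-k)^2/k=2$. Since $\Gamma z=\norm{\Gamma z}\varphi$,
\[
\sqrt k\norm{\EE_\xi[\chi z]}\le\norm{\EE_\xi[\chi\Gamma z]}+Z_1\norm\chi_{L^2}\le\sqrt k\norm{\EE_\xi[\chi\varphi]}+(Z_1+Z_2)\norm\chi_{L^2}.
\]
Take $Z=(Z_1+Z_2)/\sqrt k$.
\end{proof}

\begin{lemma}\label{lem:cal}
Let $N\ge6$. There is an absolute constant $C_2\ge3$ such that the output $\hat a$ of $\Cal(k,B)$ satisfies
\[
\norm{\EE\hat a-a}^2\le\frac{C_2H}k,\qquad\EE\norm{\hat a-a}^2\le C_2H\Big(\frac1k+\frac{\rho_d}B\Big).
\]
The procedure makes $\cO(k\rho_k)$ cardinal calls and $\cO(\Lambda_k(k\rho_k+B))$ calls in total.
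\end{lemma}
\begin{proof}
The counts follow from $m=\cO(k\rho_k)$. Note also that $k\le\gamma m\le2k$. In Steps 1 and 2 we condition on $\Gamma$, and all bounds are uniform in $\Gamma$. Let $\EE_i$ denote expectation given the history before step $i$.

\emph{Step 1: the weights have bounded second moment.} By Lemmas~\ref{lem:D} and~\ref{lem:W},
\begin{equation}\label{eq:Xi}
\EE_i\Xi_i=\EE_\xi[(r-\psi_{\beta_i})\varphi],\qquad\EE_i\norm{\Xi_i}^2\le2\rho_k\big(H+C_1Y(\beta_i)\big).
\end{equation}
The inequality $ry\le(r^2+y^2)/2$ and the first claim of Lemma~\ref{lem:W} give
\[
\ip{\beta_i,\EE_i\Xi_i}\le\tfrac12H-\tfrac12Y(\beta_i)+\norm{\beta_i}^2/k .
\]
The choice of $\gamma$ gives $\gamma\,\EE_i\norm{\Xi_i}^2\le(H+Y(\beta_i))/2$. Therefore
\begin{equation}\label{eq:beta}
\EE_i\norm{\beta_{i+1}}^2\le\Big(1+\frac{2\gamma}k\Big)\norm{\beta_i}^2+\frac{3\gamma}2H-\frac\gamma2Y(\beta_i).
\end{equation}
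Dropping the last term and iterating yields the first bound below. Summing \eqref{eq:beta} over $i$ then yields the second:
\begin{equation}\label{eq:energy}
\max_{i\le m+1}\EE\norm{\beta_i}^2\le3e^4kH,\qquad\frac1m\sum_{i=1}^m\EE Y(\beta_i)\le(3+12e^4)H .
\end{equation}

\emph{Step 2: the residual is small in the sketch.} Define $\chi=r-\frac1m\sum_{i=1}^m\psi_{\beta_i}$, viewed as a function of an independent sample $\xi$. Lemma~\ref{lem:W} and \eqref{eq:energy} give $\EE\norm\chi_{L^2}^2=\cO(H)$. Since $\beta_{m+1}=\gamma\sum_i\Xi_i$,
\[
\EE_\xi[\chi\varphi]=\frac1m\sum_{i=1}^m\EE_i\Xi_i=\frac{\beta_{m+1}}{\gamma m}-\frac1m\sum_{i=1}^m(\Xi_i-\EE_i\Xi_i).
\]
By \eqref{eq:energy}, the first term on the right has second moment $\cO(H/k)$. The second is an average of martingale differences. By \eqref{eq:Xi} and \eqref{eq:energy}, its second moment is $\cO(\rho_kH/m)=\cO(H/k)$.

\emph{Step 3: the residual is small in $\RR^d$.} Given $\Gamma$ and $\beta_1,\dots,\beta_m$, the output has mean $\bar a=a-\EE_\xi[\chi z]$. Taking expectations over $\Gamma$ as well, Lemma~\ref{lem:sketch} and Step 2 give
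\[
\EE\norm{\bar a-a}^2\le2\,\EE\norm{\EE_\xi[\chi\varphi]}^2+2\,\EE\Big[Z^2\,\EE\big[\norm\chi_{L^2}^2\mid\Gamma\big]\Big]=\cO(H/k).
\]
The output averages $B$ conditionally independent terms. By Lemma~\ref{lem:W} and \eqref{eq:energy},
\[
\EE\norm{\hat a-\bar a}^2\le\frac{C_1\rho_d}{Bm}\sum_{i=1}^m\EE Y(\beta_i)=\cO(\rho_dH/B).
\]
Both claims follow.
\end{proof}

Call a rule \emph{$V$-admissible}, for a number $V\ge1$, if at every $x\in\cX$ its output satisfies
\begin{equation}\label{eq:adm}
\norm{\EE v-\nabla f(x)}^2\le\frac{H(x)}{q},\qquad\EE\norm v^2\le VH(x),\qquad\text{where } q=100n .
\end{equation}

\begin{lemma}\label{lem:rules}
For $N$ as in Table~\ref{tab}, each of the rules (a)--(d) is $V$-admissible for some $V$ with the following property. The expected numbers of calls and of cardinal calls in one use of the rule, multiplied by $nV$, are at most a constant times the entries of Table~\ref{tab}.
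\end{lemma}
\begin{proof}
\emph{Rule (a).} By Lemma~\ref{lem:D}, the rule is unbiased and we may take $V=\rho_d$. Then $nV=\cO(T^*)$.

This also settles the cases where another rule is replaced by (a). Recall that $K=\Theta(n)$. If $K\ge d$, then $T^*=\cO(M^*)$. If $K<d$, then $n\rho_K=\cO(M^*)$, so $K\rho_K>\rho_d$ implies $n\rho_d=\cO(nM^*)$. From now on, $K<d$.

\emph{Rule (b).} Let $\Sigma=\EE_\xi zz^\top$. Each averaged matrix has mean $\Sigma$ and expected squared Frobenius norm $(\pi d/2)^2$. Hence $\EE\|\widehat\Sigma-\Sigma\|\le1/K$. Since $\Sigma$ has trace one, its $(K+1)$-st eigenvalue is at most $1/K$. For a unit vector $w$ with $Pw=0$, the Cauchy--Schwarz and Weyl inequalities give
\[
\ip{a,w}^2\le H\,w^\top\Sigma w\le H\big(1/K+2\|\widehat\Sigma-\Sigma\|\big).
\]
Thus $\EE\norm{a-Pa}^2\le3H/K\le H/q$. By Lemma~\ref{lem:D}, $\EE[v\mid P]=Pa$ and $\EE\norm v^2\le\rho_KH$. So $V=\rho_K$ and $nV=\cO(M^*)$. The rule makes one cardinal call and $\cO(n^2d^2)$ ordinal calls.

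\emph{Rule (c).} The means telescope to $\EE v=\EE\hat a_J$. By Lemma~\ref{lem:cal}, the squared bias is at most $C_2H/K\le H/q$. The same lemma, together with $\norm a^2\le H$ when $j=0$, gives $\EE\|\hat a_j-\hat a_{j-1}'\|^2=\cO(2^{-j}H)$. The summands of $v$ are independent, so
\[
\EE\norm v^2\le\norm{\EE v}^2+\sum_{j=0}^J\frac{\cO(2^{-j}H)}{p_j}=\cO\Big(H\sum_{j=0}^Jc_j\Big)=\cO(JH).
\]
Thus $V=\cO(J)$, where $J=\cO(\log n)$. Since $c_j\ge1$ and $2^j/c_j\le2^{(J+j)/2}/J$, the expected number of cardinal calls is
\[
\sum_{j=0}^Jp_j\,\cO(2^j\rho_{2^j})=\cO\Big(\sum_{j=0}^J\frac{1+2^j/N}{c_j}\Big)=\cO\Big(J+\frac K{JN}\Big).
\]
Since $2^j<d$, the expected number of all calls is $\sum_jp_j\,\cO(\Lambda_{2^j}2^j\rho_d)=\cO(J^2\rho_d)$. Multiplying the two counts by $nV$ gives $\cO(n\log^2n+M^*)$ and $\cO(T^*\log^3n)$.

\emph{Rule (d).} Lemma~\ref{lem:cal} gives \eqref{eq:adm} with $V=\cO(1)$. The rule makes $\cO(K\rho_K)=\cO(M^*)$ cardinal calls. We have $\Lambda_K=\cO(1)$ because $N\ge\log n$, and we may assume $K\rho_K\le\rho_d$. So it makes $\cO(\rho_d)$ calls in total.
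\end{proof}

\subsection{Main Theorems and Query Complexities}

\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{ass:L} and~\ref{ass:lb} hold in setting (S1) or (S2). A point $\hat x\in\cX$ with $f(\hat x)-f^*\le\varepsilon$ can be found with probability at least $0.8$ within each of the following budgets:
\begin{itemize}
\item[(a)] $T=M=\cO(T^*)$, if $N\ge2$;
\item[(b)] $T=\cO(n^2d^2M^*)$ and $M=\cO(M^*)$, if $N\ge3$;
\item[(c)] $T=\cO(T^*\log^3n)$ and $M=\cO(M^*+n\log^2n)$, if $N\ge6$;
\item[(d)] $T=\cO(T^*)$ and $M=\cO(nM^*)$, if $N\ge\max\{6,\log n\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Run \eqref{eq:sgd} with the corresponding rule, and let $V$ be as in Lemma~\ref{lem:rules}. Put $\nu=0$ in (S1) and $\nu=2L$ in (S2). Then $H\le G^2+\nu(f-f^*)$, because smoothness on $\RR^d$ gives $\norm{\nabla f}^2\le2L(f-f^*)$ in (S2).

Let $x^*$ be the minimizer over $\cX$. Consider one step from $x$ to $x_+$ with step size $\eta$, and put $R=\norm{x-x^*}$ and $R_+=\norm{x_+-x^*}$. Strong convexity and \eqref{eq:adm} give
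\[
\ip{\nabla f(x),x-x^*}\ge f(x)-f^*+\frac\mu2R^2,\qquad 2\norm{\EE v-\nabla f(x)}R\le\frac\mu2R^2+\frac{2H(x)}{\mu q}.
\]
Since the projection is nonexpansive,
\[
\EE R_+^2\le\Big(1-\frac{\eta\mu}2\Big)R^2-2\eta(f(x)-f^*)+\eta\Big(\frac2{\mu q}+\eta V\Big)H(x).
\]
Let $t_0=2+\lceil8\nu V/\mu\rceil$, and take $\eta=4/(\mu t)$ with $t\ge t_0$. Since $q\ge4\nu/\mu$, we have $\nu(2/(\mu q)+\eta V)\le1$. Hence
\begin{equation}\label{eq:step}
\frac4{\mu t}(f(x)-f^*)+\EE R_+^2\le\Big(1-\frac2t\Big)R^2+\frac{4G^2}{\mu^2t}\Big(\frac2q+\frac{4V}t\Big).
\end{equation}

In (S1), let $x_{t_0}$ be the starting point. In (S2), let $x_{t_0}$ be the result of $S_0=\lceil2t_0\log(e+\Delta/\varepsilon)\rceil$ preliminary steps of size $4/(\mu t_0)$. The initial squared distance to $x^*$ is at most $2\Delta/\mu$, so in (S2) iterating \eqref{eq:step} gives
\begin{equation}\label{eq:burn}
\EE\norm{x_{t_0}-x^*}^2\le\frac{2\Delta}\mu e^{-2S_0/t_0}+\frac{2G^2}{\mu^2}\Big(\frac2q+\frac{4V}{t_0}\Big).
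\end{equation}

Now use $\eta_t=4/(\mu t)$ for $t=t_0,\dots,S$, where $S=\lceil1000nV\rceil\ge2t_0$. Let $\hat x$ be the average of these $x_t$ with weights proportional to $t-1$. The sum of the numbers $t-1$ is at least $S^2/4$. Multiplying \eqref{eq:step} by $\mu t(t-1)/4$, telescoping and using convexity, we obtain
\[
\EE f(\hat x)-f^*\le\frac{\mu(t_0-1)(t_0-2)}{S^2}\EE\norm{x_{t_0}-x^*}^2+\frac{G^2}\mu\Big(\frac2q+\frac{16V}S\Big).
\]
The first term vanishes in (S1). In (S2), by \eqref{eq:burn}, it is at most $\frac{\varepsilon}{2e^3}+\frac{G^2}\mu(\frac1q+\frac{4V}S)$. Since $G^2/\mu\le n\varepsilon$, in both settings $\EE f(\hat x)-f^*\le\varepsilon/10$.

The method takes $\cO(nV)$ steps, so Lemma~\ref{lem:rules} bounds its two expected call counts. Stop it, with an arbitrary output, if either count is about to exceed $25$ times its bound. By Markov's inequality, the exact run is stopped with probability at most $0.08$, and its unstopped version has error above $\varepsilon$ with probability at most $0.1$. Lemma~\ref{lem:event} adds at most $0.01$. The failure probability is therefore below $0.2$.
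\end{proof}

\begin{theorem}\label{thm:nc}
Let Assumptions~\ref{ass:L} and~\ref{ass:lb} hold in setting (S3). A point $\hat x$ with $\norm{\nabla f(\hat x)}^2\le\varepsilon$ can be found with probability at least $0.8$ within each of the budgets (a)--(d) of Theorem~\ref{thm:sc}, with $T$ and $M$ multiplied by $\lceil L\Delta/\varepsilon\rceil$.
\end{theorem}
\begin{proof}
Use the constant step size $\eta=1/(LVq)$. By smoothness and \eqref{eq:adm},
\[
\EE f(x_+)\le f(x)-\frac\eta2\norm{\nabla f(x)}^2+\frac{\eta H(x)}{2q}+\frac{L\eta^2VH(x)}2\le f(x)-\frac\eta4\norm{\nabla f(x)}^2+\frac{\eta G^2}q .
\]
Take $S=\lceil100LVq\Delta/\varepsilon\rceil=\cO(nV\lceil L\Delta/\varepsilon\rceil)$ steps, and let $\hat x$ be uniform among $x_1,\dots,x_S$. Telescoping gives
\[
\EE\norm{\nabla f(\hat x)}^2\le\frac{4\Delta}{\eta S}+\frac{4G^2}q\le\frac\varepsilon{10}.
\]
Conclude as in the last paragraph of the previous proof.
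\end{proof}

We next prove the matching lower bounds. They hold even when all stochastic gradients have comparable norms.

\begin{theorem}\label{thm:low}
Let $d\ge1$, $N\ge2$, $L\ge2\mu$ and $G^2/(\mu\varepsilon)\ge10^5$. Let $\cX$ be the ball of radius $G/(8\mu)$ about the origin. Suppose that an algorithm with budget $(T,M)$ reaches accuracy $\varepsilon$ with probability at least $0.8$ on every instance of (S1) with $G/4\le\norm{\nabla f(x;\xi)}\le G$ on $\cX$. Then $T=\Omega(T^*)$ and $M=\Omega(M^*)$. If $N=2$, then $M=\Omega(nd)$.
\end{theorem}
\begin{proof}
\emph{Step 1: the instances.} Let $h=(10^5\mu\varepsilon/G^2)^{1/2}\le1$ and $\theta\in\{-h,h\}^k$, and identify $\RR^k$ with the first $k$ coordinates of $\RR^d$. We use two families of laws for a pair $(b,\zeta)\in\{-1,1\}\times\RR^k$.
\begin{itemize}
\item[(I)] Here $k=d$, $b$ is a fair sign, and $\zeta\sim\cN(b\theta,I_k)$ given $b$.
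\item[(II)] Here $k=\min\{d,\lfloor h^{-2}\rfloor\}$, $\zeta\sim\cN(0,I_k)$, and $\EE[b\mid\zeta]=\Phi(\ip{\theta,\zeta})-\frac12$.
\end{itemize}
Write $\vartheta=\norm\theta=h\sqrt k$. Then $\vartheta^2\le k$ in (I) and $\vartheta\le1$ in (II).

With probability $1/2$, the sample function is $\mu\norm x^2\pm\frac G2\ip{e_1,x}$ with a fair sign, where $e_1$ is the first coordinate vector. Otherwise it is the linear function
\[
-\frac G4(2+b)\frac{\ip{\zeta,x}}{\norm\zeta}.
\]
These functions are $2\mu$-smooth, and their gradient norms on $\cX$ lie in $[G/4,3G/4]$. In both families $\zeta$ has a symmetric law. By rotational symmetry, $\EE[b\zeta/\norm\zeta]=\lambda\theta$ for a scalar $\lambda$. Hence
\[
f(x)-f^*=\frac\mu2\norm{x-x^*}^2,\qquad x^*=\frac{G\lambda}{8\mu}\theta\in\cX .
\]

\emph{Step 2: optimization recovers most signs of $\theta$.} Let $X=\ip{\zeta,\theta}/\vartheta$ and $U=X\,\EE[b\mid X]$. In (I) we have $\EE[b\mid X]=\tanh(\vartheta X)$, so $U\ge0$ in both families. The variable $\norm\zeta^2-X^2$ is independent of $(b,X)$ and has mean $k-1$. Jensen's inequality under the density $U/\EE U$ gives
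\[
\lambda\vartheta=\EE\frac U{\norm\zeta}\ge\frac{\EE U}{\sqrt{\EE[UX^2]/\EE U+k-1}} .
\]
In (I), $\EE U=\vartheta$ and $\EE[UX^2]=\vartheta^3+3\vartheta$. In (II), Gaussian integration by parts gives $\EE U=\vartheta/\sqrt{2\pi(1+\vartheta^2)}\ge\vartheta/\sqrt{4\pi}$, and $\EE[UX^2]\le3\vartheta/\sqrt{2\pi}\le5\,\EE U$. In both cases $\lambda\ge1/(8\sqrt k)$.

Each of the first $k$ coordinates of $x^*$ thus has magnitude at least $Gh/(64\mu\sqrt k)$. A point with more than $k/10$ wrong signs has error at least $G^2h^2/(81920\mu)>\varepsilon$. The output of the algorithm therefore has an expected fraction of wrong signs at most $0.1+0.2=0.3$.

\emph{Step 3: the information in one call.} Let $P$ be the orthogonal projection in $\RR^k$ onto the span of the first $k$ coordinates of the submitted points. Its rank is at most $\min\{N,k\}$. A quadratic sample carries no information about $\theta$. On a linear sample, the answer to either type of call is a function of $(b,P\zeta)$.

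We claim that the laws of $(b,P\zeta)$ under two parameters $\theta,\theta'$ have KL divergence at most $\norm{P(\theta-\theta')}^2$. In (I), the divergence is exactly half of this quantity. In (II), the law of $P\zeta$ does not depend on $\theta$, and
\[
p_\theta:=\EE[b\mid P\zeta]=\Phi\big(\ip{\Psi(P\theta),\zeta}\big)-\tfrac12,\qquad\Psi(w)=\frac w{\sqrt{1+\vartheta^2-\norm w^2}} .
\]
On the ball $\norm w\le\vartheta\le1$, the Jacobian of $\Psi$ has norm at most $2$. Since $\Phi'\le1/\sqrt{2\pi}$, we get $\EE(p_\theta-p_{\theta'})^2\le\frac2\pi\norm{P(\theta-\theta')}^2$. For two random signs with means $p,p'\in[-\frac12,\frac12]$, the KL divergence is at most the $\chi^2$ divergence, which equals $(p-p')^2/(1-{p'}^2)\le\frac43(p-p')^2$. The claim follows because $8/(3\pi)<1$.

\emph{Step 4: counting informative calls.} Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. Then
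\[
\sum_{i=1}^k\|P(\theta-\theta^{(i)})\|^2=4h^2\operatorname{tr}P\le4h^2\min\{N,k\}.
\]
Suppose that at most $T'$ calls have an answer whose law depends on $\theta$. Let $\mathbb P_\theta$ be the law of the transcript, including the algorithm's randomness. The chain rule and data processing give
\[
\sum_{i=1}^k\KL(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(i)}})\le4h^2\min\{N,k\}\,T'.
\]
By Step 2 and Lemma~\ref{lem:assouad}, the right side is at least $0.32k$. Thus
\begin{equation}\label{eq:low}
T'\ge0.08\,h^{-2}\max\{1,k/N\}=\Omega(n\lceil k/N\rceil).
\end{equation}

In family (I) we may take $T'=T$, which gives $T=\Omega(T^*)$. In family (II), the ranking of a linear sample depends only on $\zeta$, because $2+b>0$, and the law of $\zeta$ does not depend on $\theta$. So we may take $T'=M$. Since $k=\Omega(\min\{n,d\})$, this gives $M=\Omega(M^*)$.

Finally, let $N=2$ in family (I). The law of $\zeta$ is symmetric and has a density. An ordinal call on a linear sample is therefore a fair coin, or a tie if the two points coincide, whatever $\theta$ is. So \eqref{eq:low} holds with $T'=M$ and $k=d$.
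\end{proof}

\begin{corollary}
For the problem class of Theorem~\ref{thm:low}, the least possible number of rankings is $\Theta(n\lceil d/N\rceil)$. The least possible number of cardinal calls is
\[
\Theta(nd)\quad\text{if }N=2,\qquad\qquad\Theta\Big(n\Big\lceil\frac{\min\{n,d\}}N\Big\rceil\Big)\quad\text{if }N\ge3 .
\]
\end{corollary}
\begin{proof}
Combine parts (a) and (b) of Theorem~\ref{thm:sc} with Theorem~\ref{thm:low}.
\end{proof}

\begin{remark}
The corollaries of \citep{ye} take $N\asymp\log T$ and assume $N=\cO(d)$. In this regime Theorem~\ref{thm:sc}(d) queries $\cO(nd)$ points, which saves a factor $L/\mu$, and its bound on $M$ does not grow with $d$. For $\varepsilon\le\min\{G^2,L\Delta\}$, Theorem~\ref{thm:nc} with rule (d) queries $\cO(dL\Delta G^2/\varepsilon^2)$ points, as stated in \citep{ye}, again with a dimension-free bound on $M$.
\end{remark}

\section{Conclusion}

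Rankings alone cannot minimize a general stochastic objective, but rankings of three or more points can carry the whole cost of the dimension. For strongly convex objectives with bounded second moment, we found the optimal numbers of rankings and of gradient norms up to absolute constants. For $N\ge6$, both are attained together up to powers of $\log n$.

We do not know whether these logarithms are necessary, or whether both optima can be approached together for $3\le N\le5$. Our lower bounds concern setting (S1) only, and we do not claim optimality in (S2) or (S3).

\appendix
\section{Useful Lemmas}

\begin{lemma}[Matrix deviation inequality; Theorem 9.1.1 of \citep{ver}]\label{lem:dev}
Let $\Gamma\in\RR^{k\times d}$ have independent $\cN(0,1)$ entries, let $u\sim\cN(0,I_d)$, and let $\cK\subset\RR^d$ be bounded. For an absolute constant $C$,
\[
\EE\sup_{w\in\cK}\big|\norm{\Gamma w}-\sqrt k\norm w\big|\le C\,\EE\sup_{w\in\cK}|\ip{u,w}| .
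\]
\end{lemma}

\begin{lemma}[Gaussian Poincar\'e inequality; Section 3.7 of \citep{blm}]\label{lem:poin}
A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.
\end{lemma}

\begin{lemma}[Assouad's lemma]\label{lem:assouad}
Let $\theta$ be uniform on $\{-h,h\}^k$, and let the data have law $\mathbb P_\theta$. Suppose that $\sum_i\KL(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(i)}})\le\mathcal I$ for every $\theta$. Then every estimator has an expected fraction of wrong signs at least $\frac12\big(1-\sqrt{\mathcal I/(2k)}\big)$.
\end{lemma}
\begin{proof}
The error probabilities for coordinate $i$ under $\theta$ and $\theta^{(i)}$ sum to at least one minus the total variation distance between the two laws. By Pinsker's inequality, this distance is at most $\sqrt{\KL/2}$. Average over $i$ and $\theta$, and apply Jensen's inequality.
\end{proof}

\end{document}
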